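# TIGHT BOUNDS ON THE REVENUE LOSS IN KNAPSACK BUDGET ALLOCATION WITH SMALL BIDS AND SMALL LENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract** In the knapsack maximum budget allocation problem, agents with budgets bid for items, and an item can be shared by agents whose total length fits in its capacity. Fukunaga showed that a $1-r$ fraction of the optimal revenue can be collected if capacities may be doubled, where $r$ bounds the ratio of bid to budget. We determine, up to an absolute constant factor and assuming P $\ne$ NP, how much a polynomial algorithm must lose when capacities are respected. Let $s$ bound the ratio of an agent's length to the capacity of an item for which it bids. For all fixed $r,s\in(0,1]$, it is NP-hard to achieve a ratio better than $1-c\sqrt{rs}$, where $c>0$ is an absolute constant, and a deterministic polynomial algorithm achieves $1-60\sqrt{rs}$. We also determine, up to constant factors, the losses of Fukunaga's two LP relaxations and of two configuration LPs.

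**Keywords:** Combinatorial optimization, budget allocation, hardness of approximation, integrality gap, discrepancy

## 1. Introduction

In the *maximum budget allocation (MBA) problem*, items are sold to agents. An agent pays the sum of its bids for the items it receives or its budget, whichever is smaller, and the seller maximizes the total payment. In the *knapsack MBA problem*, agents also have lengths and items have capacities. An item can then be given to any set of agents that fits in it. Sumita et al. [17] proposed this model for video advertising, where an item is a viewer who watches several ads.

Let $r$ be an upper bound on the ratio of bid to budget. Fukunaga [8] gave two algorithms for the offline problem. One collects $1-r$ times the optimal revenue but may double the capacities. The other respects the capacities and has ratio $(1-r/4)/3$. He also asked for the integrality gap of the configuration LP.

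We ask how close to the optimum a feasible allocation can be brought in polynomial time. The answer depends equally on a second parameter $s$, an upper bound on the ratio of length to capacity. We say that the ratio $1-\varepsilon$ has *loss* $\varepsilon$. Standard techniques give two bounds:

- Rounding the natural LP as in [8, 15] and trimming the overloaded items has loss $O(r+s)$.
- Rounding a configuration LP independently has loss $O(\sqrt r)$ or $O(\sqrt s)$, depending on which side carries the configurations. See [6] for concentration arguments of this kind.

In the other direction, the hardness of the MBA problem [4] gives loss $\Omega(r)$ when $s=1$.

We show that the correct order is the geometric mean of the two parameters. Our results hold for all $r,s\in(0,1]$.

- For fixed $r$ and $s$, achieving loss below $c\sqrt{rs}$ is NP-hard, where $c>0$ is an absolute constant (Theorem 3.1). When $s\le r$, this holds even with unit lengths.
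- A deterministic algorithm, polynomial in the input size and $1/(rs)$, finds a feasible allocation with loss at most $60\sqrt{rs}$ (Corollary 4.1).
- Both relaxations used in [8] have worst-case loss $\Theta(r+s)$. The configuration LP has loss $\Theta(r+\sqrt{rs})$ if configurations are attached to items, and $\Theta(s+\sqrt{rs})$ if they are attached to agents (Theorem 5.1).

Thus, unless P = NP, a guarantee of the form $1-O(r)$ can be kept without violating capacities exactly when $s=O(r)$. The algorithm improves on both standard bounds at once. For $r=s^2$, for example, they give loss $O(s)$, whereas the optimal loss is $\Theta(s^{3/2})$. We have not optimized constants, and our ratio is informative only when $rs$ is small.

The lower bound encodes discrepancy minimization, in the items when $r\le s$ and in the agents when $s\le r$. The matching algorithm takes most of the work. If $r\le s$, dropping a single agent from every item already costs too much, and so does sampling the configurations independently. We therefore compare the value of each item with the budgets of its bidders. The item's fluctuations are cancelled exactly at bidders with large budgets, which leaves only a few cheap items undecided. At bidders with small budgets, we confine the fluctuation to an $O(s)$ fraction of the capacity and absorb it by a slight oversupply.

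Section 2 gives definitions and related work. Section 3 proves the hardness, Section 4 presents the algorithm, and Section 5 treats the integrality gaps. Section 6 concludes.

## 2. Preliminaries

### 2.1. Problem definition

Each agent $i\in N$ has budget $B_i$ and length $l_i$, and each item $j\in M$ has capacity $L_j$. These are positive rationals. Agent $i$ bids $b_{ij}\in[0,B_i]$ for item $j$. We work with the bipartite graph on $N\cup M$ with edge set $E=\{ij\mid b_{ij}>0,\ l_i\le L_j\}$, and let $\delta(v)$ be the set of edges at $v$.

An edge $e=ij$ has *size* $a_{ie}=b_{ij}/B_i$ at $i$ and size $a_{je}=l_i/L_j$ at $j$. In an *$(r,s)$-instance*, all sizes at agents are at most $r$ and all sizes at items are at most $s$. For $y\in\mathbb R^E$, let
$$\lambda_v(y)=\sum_{e\in\delta(v)}a_{ve}y_e,\qquad \beta_v(y)=\sum_{e\in\delta(v)}b_ey_e,\qquad \beta(y)=\sum_{e\in E}b_ey_e,$$
and let $f(y)=\sum_{i\in N}\min\{B_i,\beta_i(y)\}$. We call $\lambda_v(y)$ the *load* of $v$. The problem is to maximize the revenue $f(z)$ over $z\in\{0,1\}^E$ subject to $\lambda_j(z)\le1$ for all $j\in M$. The optimum is denoted by OPT.

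The function $f$ is monotone, and lowering $y_e$ by $\eta$ lowers $f(y)$ by at most $b_e\eta$. For $y\in[0,1]^E$, let $g_v(y)$ be the largest size $a_{ve}$ of an edge $e\in\delta(v)$ with $0<y_e<1$, or $0$ if there is none. All distributions handled by our algorithms are explicit lists of polynomial length.

### 2.2. LP relaxations

We consider four relaxations. The first two are those of [8].

- The *natural LP* maximizes $\beta(x)$ over $x\in[0,1]^E$ with $\lambda_v(x)\le1$ for all $v\in N\cup M$.
- The *time-indexed LP*, for integer lengths and capacities, additionally requires $x_{ij}=\sum_{t=0}^{L_j-l_i}x_{ijt}$ with $x_{ijt}\ge 0$. Here $x_{ijt}$ is the weight of the interval $[t,t+l_i)$ on item $j$, and each point of time on an item is covered by weight at most 1.
- The *item configuration LP*, $\mathrm{LP}_M$, chooses for each item $j$ a random vector $X_j\in\{0,1\}^{\delta(j)}$ that always has load at most 1. With $x$ the vector of means, it maximizes $\beta(x)$ subject to $\lambda_i(x)\le1$ for $i\in N$.
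- The *agent configuration LP*, $\mathrm{LP}_N$, chooses for each agent $i$ a random vector $X_i\in\{0,1\}^{\delta(i)}$. With $x$ the vector of means, it maximizes $\sum_i\mathbb E[\min\{B_i,\beta_i(X_i)\}]$ subject to $\lambda_j(x)\le1$ for $j\in M$.

Both configuration LPs can be solved within a factor $1-\varepsilon$, in time polynomial in the input size and $1/\varepsilon$, by applying the ellipsoid method to the dual. For $\mathrm{LP}_M$, separation is a knapsack problem, and approximate separation suffices as in [7]. For $\mathrm{LP}_N$, round the bids down to multiples of $\varepsilon\max_eb_e/|E|$. This costs at most $\varepsilon\,\mathrm{OPT}$ and allows exact separation by dynamic programming.

### 2.3. Related problems

The MBA problem is the case of unit lengths and capacities. It has a $(1-r/4)$-approximation [4, 16], and ratios above $1-r/16$ are NP-hard [4], so its loss is $\Theta(r)$. For unrestricted bids, the configuration LP gives a ratio slightly above $3/4$ [10, 11], and Viswanathan [18] recently strengthened the hardness under the Unique Games Conjecture. A square-root loss is known for multi-coverage under a cardinality constraint [2]. Demand matching also has a knapsack at both ends of each edge; Pan and Goemans [13] give bicriteria algorithms for it.

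Several of our ingredients come from earlier work. Amplifying a set splitting gap to a square-root discrepancy gap is an idea of Charikar, Newman and Nikolov [5]. Agents that choose between one large bid and many small ones appear in [4, 11]. Lemma 4.1 is a minor variant of the two-sided form [3] of Shmoys–Tardos rounding [15]. Lemma 4.4 adapts Bansal's combination of iterated and randomized rounding [1], with an eigenvalue count of the kind used in [12].

## 3. Hardness of $(1-c\sqrt{rs})$-Approximation

For a family $\mathcal A$ of sets, possibly with repetitions, define
$$\operatorname{disc}(\mathcal A)=\min_z\frac1{|\mathcal A|}\sum_{A\in\mathcal A}\Bigl|z(A)-\frac{|A|}2\Bigr|,$$
where $z$ assigns 0 or 1 to each element and $z(A)=\sum_{u\in A}z_u$. We use the hardness of 2-2 set splitting [9] (see also [5]): there is a constant $\gamma>0$ such that, for families of 4-element sets, it is NP-hard to distinguish $\operatorname{disc}(\mathcal A)=0$ from $\operatorname{disc}(\mathcal A)\ge\gamma$.

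Take $h$ copies of $\mathcal A$ on disjoint ground sets. For every choice of sets $A_1,\dots,A_h$, one from each copy, and every $I\subseteq\{1,\dots,h\}$, put $\bigcup_{t\in I}A_t$ into a family $\mathcal A^h$.

**Lemma 3.1.** *We have $\operatorname{disc}(\mathcal A^h)\ge\frac{\sqrt h}4\operatorname{disc}(\mathcal A)$. If $\operatorname{disc}(\mathcal A)=0$, then $\operatorname{disc}(\mathcal A^h)=0$.*

*Proof.* The second claim follows by using the same assignment on every copy. For the first, fix $z$ and $A_1,\dots,A_h$, and let $q_t=z(A_t)-|A_t|/2$. For uniform $I$, the sum $\sum_{t\in I}q_t$ is a constant plus $S/2$, where $S=\sum_t\pm q_t$ has independent uniform signs. Since $S$ is symmetric, $\mathbb E|\sum_{t\in I}q_t|\ge\mathbb E|S|/2$. Hölder's inequality and $\mathbb E[S^4]\le3\|q\|_2^4$ give
$$\mathbb E|S|\ge\|q\|_2/\sqrt3\ge\|q\|_1/\sqrt{3h}.$$
The average of $\|q\|_1$ over $A_1,\dots,A_h$ is at least $h\operatorname{disc}(\mathcal A)$, and $2\sqrt3<4$. □

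**Lemma 3.2.** *Fix $r,s\in(0,1]$. From a family $\mathcal A$ of sets of size 2 or 4, one can construct in polynomial time an $(r,s)$-instance and a number $U>0$ such that*
$$\mathrm{OPT}\le\Bigl(1-\frac{\operatorname{disc}(\mathcal A)}{176}\sqrt{rs}\Bigr)U,$$
*with $\mathrm{OPT}=U$ if $\operatorname{disc}(\mathcal A)=0$. If $r<s$, then $\mathrm{LP}_M$ has value at least $U$. If $s\le r$, then all lengths are 1 and $\mathrm{LP}_N$ has value at least $U$.*

*Proof.* Let $K=\lceil1/r\rceil$, $k=\lceil1/s\rceil$, $h=\lceil\max\{r/s,s/r\}\rceil$ and $\mathcal C=\mathcal A^h$. Every $C\in\mathcal C$ has even size at most $4h$. Let $d_u\ge1$ be the number of members of $\mathcal C$ containing the element $u$. A *private item* has capacity $k$ and only one bidder. A *filler* is an agent that bids for only one item and whose budget is $K$ times its bid. We will use the identity
$$\min\Bigl\{z(C),\frac{|C|}2\Bigr\}-\frac{z(C)}2=\frac{|C|}4-\frac12\Bigl|z(C)-\frac{|C|}2\Bigr|.\tag{3.1}$$

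**Case 1: $r<s$.** Each element $u$ becomes an item of capacity $kd_u$, with $k$ fillers of length $d_u$ and bid $d_u/2$. Each $C\in\mathcal C$ becomes an agent of length 1 and budget $K+|C|/2$. It bids 1 for each $u\in C$ and for each of $K$ private items. This is an $(r,s)$-instance.

Consider a maximal feasible allocation. It allocates all private items. Item $u$ holds either its $k$ fillers, in which case we set $z_u=0$, or $k-1$ fillers and all $d_u$ agents $C\ni u$, in which case $z_u=1$. Every $z$ arises in this way. Since $\sum_uz_ud_u=\sum_Cz(C)$, (3.1) shows that the revenue is
$$\sum_u(k-z_u)\frac{d_u}2+\sum_C\Bigl(K+\min\Bigl\{z(C),\frac{|C|}2\Bigr\}\Bigr)=U-\frac12\sum_C\Bigl|z(C)-\frac{|C|}2\Bigr|,$$
where
$$U=\sum_C\Bigl(K+\frac{k|C|}2+\frac{|C|}4\Bigr)\le(K+3kh)|\mathcal C|\le\frac{14|\mathcal C|}r.$$
Using both patterns with probability $1/2$ on each item $u$ gives a solution of $\mathrm{LP}_M$ of value $U$.

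**Case 2: $s\le r$.** Replace $\mathcal C$ by the union of $k$ disjoint copies of itself, which does not change $\operatorname{disc}(\mathcal C)$. All lengths are 1. Each $C$ becomes an item of capacity $k+|C|/2$, with $k$ fillers of bid 1. Each element $u$ becomes an agent of budget $Kd_u$. It bids 1 for each $C\ni u$, and $d_u$ for each of $K-1$ private items and for one *shared item*. The shared item is common to the $k$ copies of $u$. It has capacity $k$, and $k$ fillers of bid $d_u/2$. This is again an $(r,s)$-instance.

We may assume that all private items are allocated. Set $z_u=0$ if agent $u$ receives its shared item, and $z_u=1$ otherwise. If $z_u=0$, the budget of $u$ is exhausted. If $z_u=1$, a filler can take its place on the shared item, and each item $C$ given to $u$ earns 1. Hence the best revenue for a given $z$ is
$$\sum_u\Bigl(Kd_u-\frac{z_ud_u}2\Bigr)+\sum_C\Bigl(k+\min\Bigl\{z(C),\frac{|C|}2\Bigr\}\Bigr)=U-\frac12\sum_C\Bigl|z(C)-\frac{|C|}2\Bigr|,$$
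where
$$U=\sum_C\Bigl(k+K|C|+\frac{|C|}4\Bigr)\le(k+5Kh)|\mathcal C|\le\frac{22|\mathcal C|}s.$$
For $\mathrm{LP}_N$, let each agent $u$ take its private items and, with probability $1/2$ each, either its shared item or all $C\ni u$. Serve the fillers of shared items with probability $1/2$, and the other fillers always. This solution is feasible and has value $U$.

In both cases, $\mathrm{OPT}=U-|\mathcal C|\operatorname{disc}(\mathcal C)/2$ and $U\le22|\mathcal C|/\min\{r,s\}$. Lemma 3.1 and $\sqrt h\min\{r,s\}\ge\sqrt{rs}$ complete the proof. □

Lemma 3.2 yields the following theorem with $c=\gamma/176$.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for all fixed $r,s\in(0,1]$, it is NP-hard to approximate the knapsack MBA problem on $(r,s)$-instances with ratio greater than $1-c\sqrt{rs}$. If $s\le r$, this holds even when all lengths are 1.*

## 4. A $(1-60\sqrt{rs})$-Approximation Algorithm

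We round $\mathrm{LP}_M$ when $r\le s$, and $\mathrm{LP}_N$ otherwise. The two roundings share the tools of Section 4.1 and the inequality
$$\max\{0,q-\Delta\}\le\frac{q^2}{4\Delta}\qquad(q\in\mathbb R,\ \Delta>0).\tag{4.1}$$

### 4.1. Key lemmas

**Lemma 4.1.** *Let $y',y\in[0,1]^E$ with $y'\le y$. One can compute in polynomial time a distribution on pairs $z'\le z$ of vectors in $\{0,1\}^E$, with means $y'$ and $y$, such that always*
$$|\lambda_i(z)-\lambda_i(y)|\le g_i(y)\quad(i\in N),\qquad|\lambda_j(z')-\lambda_j(y')|\le g_j(y')\quad(j\in M).$$
*Moreover, $\mathbb E[f(z)]\ge(1-2r)f(y)$. If $y'=y$, then $z'=z$.*

*Proof.* Split each edge $e$ into a first copy of value $y'_e$ and a second copy of value $y_e-y'_e$. We define two laminar families of sets of copies. For each agent, sort its edges with $0<y_e<1$ by nonincreasing size. The first family contains the set of all copies in each prefix of this list, and also the pair of copies of every edge. For each item, sort its edges with $0<y'_e<1$ in the same way. The second family contains the set of first copies in each prefix.

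Consider the points of the unit cube whose sum on each of these sets lies between the floor and the ceiling of the given sum. The incidence matrix of two laminar families is totally unimodular [14, Chapter 41], so this polytope is integral. Decompose the given point into its vertices. Let $z'_e$ be the value of the first copy of $e$, and $z_e$ the sum of both copies.

The means are as claimed. Hence integral coordinates do not change, and $z'=z$ if $y'=y$. Suppose the list at a vertex has sizes $a_1\ge\dots\ge a_p$, and put $a_{p+1}=0$. The load changes by $\sum_q(a_q-a_{q+1})\epsilon_q$, where $\epsilon_q\in[-1,1]$ is the change of the $q$-th prefix sum. This is at most $a_1$ in absolute value.

For the bound on $f$, we may assume $r\le1/2$. An agent with $\lambda_i(y)\le1-r$ never exceeds its budget, so it loses nothing in expectation. Any other agent loses at most $rB_i\le2r\min\{B_i,\beta_i(y)\}$. □

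**Lemma 4.2.** *If $z\in\{0,1\}^E$ has $\lambda_j(z)\le1+s$ for all $j\in M$, then one can find a feasible allocation of revenue at least $(1-2s)f(z)$ in polynomial time.*

*Proof.* Divide the payment of each agent among its edges in $z$ in proportion to the bids. Any subset of these edges has revenue at least the sum of its shares. At each overloaded item, delete edges in nondecreasing order of share per size until the item is feasible. This deletes size at most $2s$ out of more than 1, and thus at most a $2s$ fraction of the shares. □

The next lemma reduces the randomness of a configuration on a prescribed edge set $\Lambda$. The inequality in (iii) ensures that a later application of Lemma 4.1 leaves the load on the desired side of its original mean.

**Lemma 4.3.** *Let $v$ be a vertex at which all sizes are at most $\rho$. Let $\Lambda\subseteq\delta(v)$ and $\sigma\in\{-1,1\}$, and let $X\in\{0,1\}^{\delta(v)}$ be a random vector whose mean $x$ has $\lambda_v(x)\le2$. One can compute in polynomial time vectors $t,w$ vanishing outside $\Lambda$ and a random vector $Y\in[0,1]^{\delta(v)}$ such that:*

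(i) *$0\le t_e\le w_e\le x_e(1-x_e)$ for all $e$, $\lambda_v(w)\le4\rho$, and $\sum_et_e\le2$;*

(ii) *$\mathbb E[Y]=x+\sigma t$, and $\mathbb E[(Y_e-x_e)^2]\le2w_e$ for $e\in\Lambda$;*

(iii) *either $Y=X$ and $t=0$, or $\rho<1/2$ and always $\sigma(\lambda_v(Y)-\lambda_v(x))\ge g_v(Y)$.*

*Proof.* Let $u_e=x_e(1-x_e)$ on $\Lambda$, and $u_e=0$ elsewhere. If $\lambda_v(u)\le4\rho$, take $Y=X$, $w=u$ and $t=0$.

Otherwise $\rho<1/2$ and $\sum_eu_e>4$. Sort $\Lambda$ by nonincreasing size. Let $T$ be the shortest prefix with $\sum_{e\in T}u_e\ge1$, and let $R=\Lambda\setminus T$. Then $\sum_{e\in T}u_e\le5/4$, so $\sum_{e\in R}a_{ve}u_e>\rho$. On $T$, put $t=w=u$. On $R$, put $t=0$ and obtain $w$ by scaling $u$ down so that $\sum_{e\in R}a_{ve}w_e=\rho$. This gives (i).

Use Lemma 4.1 to round the restriction of $x+\sigma t$ to $\delta(v)\setminus R$, and let $Y$ equal the result on those edges. The rounding changes the load by $\xi\rho$, where $|\xi|\le1$ and $\mathbb E[\xi]=0$. Compensate by setting $Y_e=x_e-\xi w_e\in[0,1]$ for $e\in R$.

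The mean of $Y$ is $x+\sigma t$. For $e\in R$, we have $(Y_e-x_e)^2\le w_e$. For $e\in T$, we have $\mathbb E[(Y_e-x_e)^2]=u_e+\sigma u_e(1-2x_e)\le2w_e$. This gives (ii).

Finally, $\sigma(\lambda_v(Y)-\lambda_v(x))=\lambda_v(t)\ge\min_{e\in T}a_{ve}$. This is at least $g_v(Y)$, because $Y$ is fractional only on $R$. □

We next choose among such random vectors at all vertices of one side $P\in\{N,M\}$ simultaneously. Suppose that each $v\in P$ has a distribution $p_v$ on an ordered list of *outcomes* in $[0,1]^{\delta(v)}$. Let $\bar x_e$ and $\mathrm{Var}_p(e)$ be the mean and variance of coordinate $e$. We call $v$ *undecided* if at least two of its outcomes have positive probability.

**Lemma 4.4.** *Let $H\subseteq E$, and let $\psi$ be a linear function of the probabilities. Let $Q$ be a positive semidefinite quadratic form on $\mathbb R^E$ with no cross term between distinct edges at the same vertex of $P$. One can compute in polynomial time distributions $p'$, with mean vector $y$, such that:*

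(i) *$\sum_{e\in\delta(u)\cap H}a_{ue}(y_e-\bar x_e)=0$ for every vertex $u\notin P$;*

(ii) *$\psi(p')-Q(y-\bar x)\ge\psi(p)-2\sum_eQ_{ee}\mathrm{Var}_p(e)$;*

(iii) *each undecided vertex can be assigned to a neighbor along an edge of $H$, with no neighbor used more than twice;*

(iv) *each $p'_v$ arises from $p_v$ by repeatedly moving probability between the first two outcomes of the current support.*

*Proof.* Start from $p'=p$. We maintain (i) and (iv), and never increase
$$\Phi(p')=Q(y-\bar x)+2\sum_eQ_{ee}\mathrm{Var}_{p'}(e)-\psi(p').$$
This implies (ii).

Suppose that (iii) fails. By Hall's theorem, a matching computation finds a set $U$ of undecided vertices with fewer than $|U|/2$ neighbors along $H$. For $v\in U$, let $d_v$ be the first outcome in its support minus the second. Moving probability $\tau_v$ from the second to the first changes $y$ by $\sum_v\tau_vd_v$. The vectors $\tau\in\mathbb R^U$ that preserve (i) form a subspace of dimension greater than $|U|/2$.

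Let $G$ be the Gram matrix of the vectors $d_v$ with respect to $Q$. The part of $\Phi$ that is quadratic in $\tau$ is
$$Q\Bigl(\sum_v\tau_vd_v\Bigr)-2\sum_v\tau_v^2Q(d_v)=\tau^{\mathsf T}(G-2\operatorname{diag}G)\tau,$$
where we used the absence of cross terms. Delete the zero rows and columns of $G$ and scale it to have unit diagonal. The result is positive semidefinite with trace at most $|U|$, so it has at most $|U|/2$ eigenvalues above 2. By Sylvester's law of inertia, $G-2\operatorname{diag}G$ has at most $|U|/2$ positive eigenvalues.

Our subspace therefore contains some $\tau\ne0$ along which $\Phi$ is concave, and symmetric Gaussian elimination finds one. Move to the better endpoint of the feasible segment on this line. Then $\Phi$ does not increase, and some outcome leaves the support permanently.

The number of iterations is at most the number of outcomes. Each direction is computed from the outcomes, the sizes and $Q$, and not from the current probabilities. Hence each iteration adds only polynomially many bits to their common denominator. □

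Every form $Q$ used below is a nonnegative combination of squares, each involving only the edges at one vertex outside $P$. It therefore satisfies the hypothesis of Lemma 4.4. From now on, $\varphi\in(0,1]$ is a rational parameter.

### 4.2. Rounding the item configuration LP

Let $(X_j)_{j\in M}$ be a solution of $\mathrm{LP}_M$ with mean $x$. Put $W_v=\beta_v(x)$ and $W=\beta(x)$. Call an agent *loaded* if $\lambda_i(x)\ge1/2$, so that $B_i\le2W_i$. An edge $ij$ at a loaded agent is *light* if $s\ge1/2$ or $\varphi B_i\le W_j$, and *heavy* otherwise. Edges at unloaded agents are neither.

Apply Lemma 4.3 at each item $j$, with $\rho=s$, $\sigma=-1$ and $\Lambda$ the light edges at $j$. This gives random vectors $Y_j$ and vectors $t,w\in\mathbb R^E$. The outcome of $j$ is $Y_j$ with probability $1-\varphi$. With probability $\varphi$, it is the restriction to $\delta(j)$ of the *reserve*
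$$\max\{0,1-5s\}\,(x+w).$$
List the outcomes $o$ by nonincreasing $\beta_j(o)$, and call $o$ *cheap* if $\beta_j(o)\le4W_j$.

Let $\hat w_e=w_e+10sx_e$ on light edges, and $\hat w_e=0$ elsewhere. For $q\in\mathbb R^E$, let $D_i(q)$ be the contribution of the light edges to $\lambda_i(q)$. Put $\Delta_i=\varphi\lambda_i(\hat w)$, and define
$$Q(q)=\sum_{i\text{ loaded}}\frac{B_iD_i(q)^2}{4\Delta_i}+\sum_{i\text{ unloaded}}\frac{B_i\lambda_i(q)^2}2,\qquad\psi(p')=\sum_{i\text{ unloaded}}\beta_i(y),$$
where $y$ is the mean of $p'$. In the first sum, terms with $\Delta_i=0$ are omitted. The light coordinates at such an agent are constant over all outcomes by (4.2) below, so no such term is needed.

**Algorithm 1: Rounding $\mathrm{LP}_M$**

1. Apply Lemma 4.4 with $P=M$ and $H$ the heavy edges, obtaining $p'$ and $y$.
2. For each undecided item, if its cheap outcomes have total probability at least $s$, move probability $s$ from them to the zero vector. Otherwise, move all its probability to the first outcome in its support. Let $\tilde y$ be the new mean.
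3. Apply Lemma 4.1 with both vectors equal to $\tilde y$, and output the best vector in the support.

**Theorem 4.1.** *On an $(r,s)$-instance, Algorithm 1 outputs a feasible allocation of revenue at least $(1-6r/\varphi-36\varphi s)W$.*

*Proof.* Call a vector $o$ on $\delta(j)$ *safe* if $\lambda_j(o)+g_j(o)\le1$. The values of $Y_j$ are safe by Lemma 4.3(iii). The reserve is safe because it is zero or has load at most $(1-5s)(1+4s)\le1-s$. After Step 2, each item has either a single outcome or load at most $1-s$. So $\tilde y$ is safe at every item, and the output is feasible.

We turn to the revenue. The reserve equals $x+w-t'$, where $0\le t'_e\le\min\{1,10sx_e\}$. Its squared deviation from $x_e$ on a light edge is thus at most $\hat w_e$. With $\kappa=t+20\varphi sx$, we obtain
$$x+\varphi\hat w-\kappa\le\bar x\le x+w,\qquad\mathrm{Var}_p(e)\le2\hat w_e\quad\text{for light }e.\tag{4.2}$$
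If $t_{ij}>0$, then $ij$ is light and $s<1/2$, so $b_{ij}\le rB_i\le rW_j/\varphi$. Hence $\beta(\kappa)\le(2r/\varphi+20\varphi s)W$.

For a loaded agent, Lemma 4.4(i), (4.2) and (4.1) give
$$\lambda_i(y)\ge\lambda_i(x)-\lambda_i(\kappa)+\Delta_i+D_i(y-\bar x)\ge\lambda_i(x)-\lambda_i(\kappa)-\frac{D_i(y-\bar x)^2}{4\Delta_i}.$$
The last expression is at most 1, so it is also a lower bound on $\min\{1,\lambda_i(y)\}$.

At an unloaded agent, $w$ vanishes, so $\bar x\le x$ on its edges and $\lambda_i(\bar x)\le1/2$. By (4.1) with $\Delta=1/2$,
$$\min\{1,\lambda_i(y)\}\ge\lambda_i(y)-\lambda_i(y-\bar x)^2/2.$$
Multiplying these bounds by the budgets and summing gives
$$f(y)\ge\sum_{i\text{ loaded}}\bigl(W_i-\beta_i(\kappa)\bigr)+\psi(p')-Q(y-\bar x).$$

A loaded agent contributes at most $rB_i/(2\varphi)\le rW_i/\varphi$ to $\sum_eQ_{ee}\mathrm{Var}_p(e)$. An unloaded agent contributes at most $rW_i/2$, since $\mathrm{Var}_p(e)\le\bar x_e\le x_e$ on its edges. Lemma 4.4(ii) and $\bar x\ge x-\kappa$ now yield
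$$f(y)\ge W-\beta(\kappa)-2rW/\varphi\ge(1-4r/\varphi-20\varphi s)W.$$

Next, consider an undecided item $j$ in Step 2. It has a heavy edge, so $s<1/2$. The first alternative costs at most $4sW_j$. For the second, note that $\beta_j(\bar x)\le2W_j$, so the cheap outcomes initially had probability at least $1/2$ by Markov's inequality. They now have probability below $s$. Some move therefore involved both a cheap and a non-cheap outcome. By Lemma 4.4(iv), only one non-cheap outcome has remained in the support since that move. Step 2 selects this outcome and discards only the cheap part of the mean, which again costs at most $4sW_j$.

By Lemma 4.4(iii) and the definition of heavy edges,
$$\sum_{j\text{ undecided}}W_j\le2\varphi\sum_{i\text{ loaded}}B_i\le4\varphi W.$$
So Step 2 costs at most $16\varphi sW$. Step 3 loses at most a further fraction $2r\le2r/\varphi$. □

### 4.3. Rounding the agent configuration LP

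Let $(X_i)_{i\in N}$ be a solution of $\mathrm{LP}_N$ of value $V=\sum_iV_i$, where $V_i=\mathbb E[\min\{B_i,\beta_i(X_i)\}]$. By deleting edges that do not affect the payment, we may assume that always $\beta_i(X_i)\le2B_i$. Define $x$, $W_v$ and $W$ as before. Then
$$\lambda_i(x)\le2,\qquad V_i\le\min\{B_i,W_i\},\qquad W\le2V.$$
An edge $ij$ is now *light* if $r\ge1/2$ or $\varphi W_j\le W_i$, and *heavy* otherwise.

We give each outcome a *credit*. An agent with $\lambda_i(x)\le1-r$ has the single outcome $x|_{\delta(i)}$, with credit $V_i$, and $t=w=0$ on its edges. At every other agent, apply Lemma 4.3 with $\rho=r$, $\sigma=1$ and $\Lambda$ its light edges. Its outcomes, listed in any order, are as follows.

- With probability $1-\varphi$, the outcome is $Y_i$. Its credit is $\min\{B_i,\beta_i(Y_i)\}$ in the first case of Lemma 4.3(iii), and $V_i$ in the second.
- With probability $\varphi$, the outcome is the reserve $(x-w)|_{\delta(i)}$, with credit $\max\{0,V_i-5rB_i\}$.

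Let $\psi$ be the total expected credit.

The *density* of an edge $e$ at item $j$ is $b_e/a_{je}$. Let $\lambda_{j,\theta}(q)$ be the contribution to $\lambda_j(q)$ of the edges of density greater than $\theta$, and let $D_j(q)$ be the contribution of the light edges. Put $\Delta_j=\varphi\lambda_j(w)$ and
$$Q(q)=\sum_{j\in M}\frac{W_jD_j(q)^2}{\Delta_j}+\frac12\sum_{j\in M}\int_0^\infty\lambda_{j,\theta}(q)^2\,d\theta.$$
Each integral is a finite sum. As before, terms with $\Delta_j=0$ are omitted from the first sum, because the corresponding light coordinates are constant.

**Algorithm 2: Rounding $\mathrm{LP}_N$**

1. Apply Lemma 4.4 with $P=N$ and $H$ the heavy edges, obtaining $p'$ and $y$.
2. At each overloaded item, lower the coordinates of $y$ in nondecreasing order of density until the load is 1. Let $y'$ be the result.
3. Apply Lemma 4.1 to $y'\le y$, and take the vector $z'$ in the support with the largest $f(z')$.
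4. Apply Lemma 4.2 to $z'$ and output the result.

**Theorem 4.2.** *On an $(r,s)$-instance, Algorithm 2 outputs a feasible allocation of revenue at least $(1-28\varphi r-30s/\varphi)V$.*

*Proof.* In Step 3 we have $\lambda_j(z')\le1+s$, so Lemma 4.2 applies and the output is feasible.

We first relate the credits to the payments under $z$. Consider an agent with $\lambda_i(x)>1-r$. If $r<1/2$, then $B_i\le2W_i$. If $r\ge1/2$, then $V_i\le2rW_i$. In both cases its reserve has credit at least $V_i-10rW_i$. Therefore
$$\psi(p)\ge V-10\varphi rW.\tag{4.3}$$

An agent left with a single outcome pays at least the credit of that outcome in expectation. Indeed, Lemma 4.1 gives the following in the four possible cases.

- If $\lambda_i(x)\le1-r$, the budget is never exceeded and the expected payment is $W_i$.
- If the outcome is a value of $X_i$, it is integral and does not change.
- In the second case of Lemma 4.3(iii), we have $\lambda_i(z)\ge\lambda_i(x)$.
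- For the reserve, we have $\lambda_i(z)\ge\lambda_i(x)-5r$.

An undecided agent has a heavy edge, so $r<1/2$ and $B_i\le2W_i$. The credit of any outcome $o$ is at most $\min\{B_i,\beta_i(o)\}$. By concavity, the agent's expected credit under $p'$ is at most $\min\{B_i,\beta_i(y)\}$. Its payment falls short of this by at most $rB_i\le2rW_i$. Lemma 4.4(iii) gives $\sum_{i\text{ undecided}}W_i\le2\varphi W$. Hence
$$\mathbb E[f(z)]\ge\psi(p')-4\varphi rW.\tag{4.4}$$

We next bound the cost of Step 2. By construction, $\bar x\le x+t-\varphi w\le2x$, and $\mathrm{Var}_p(e)\le2w_e$ on light edges. Since $\lambda_{j,\theta}(y')=\min\{1,\lambda_{j,\theta}(y)\}$, we have
$$\beta_j(y-y')=\int_0^\infty\max\{0,\lambda_{j,\theta}(y)-1\}\,d\theta.$$
Lemma 4.4(i) gives $\lambda_j(y)\le1+\lambda_j(t)-\Delta_j+D_j(y-\bar x)$. By (4.1), the integrand is therefore at most
$$\lambda_j(t)+D_j(y-\bar x)^2/(4\Delta_j).$$
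We use this bound for $\theta\le4W_j$. For $\theta>4W_j$, we have $\lambda_{j,\theta}(\bar x)\le2W_j/\theta\le1/2$, so (4.1) bounds the integrand by $\lambda_{j,\theta}(y-\bar x)^2/2$. Moreover, $t_{ij}>0$ implies $W_j\le W_i/\varphi$. Consequently,
$$\beta(y-y')\le\sum_j4W_j\lambda_j(t)+Q(y-\bar x)\le8sW/\varphi+Q(y-\bar x).\tag{4.5}$$

The first sum in $Q$ contributes at most $2sW/\varphi$ to $\sum_eQ_{ee}\mathrm{Var}_p(e)$. The integrals add $a_{je}b_e/2$ to $Q_{ee}$, and $\mathrm{Var}_p(e)\le\bar x_e\le2x_e$, so they contribute at most $sW$. Lemma 4.4(ii) thus gives
$$\psi(p')-Q(y-\bar x)\ge\psi(p)-6sW/\varphi.$$
Combining this with (4.3)–(4.5), we obtain
$$\mathbb E[f(z')]\ge\mathbb E[f(z)]-\beta(y-y')\ge V-14(\varphi r+s/\varphi)W\ge(1-28\varphi r-28s/\varphi)V.$$
Step 4 loses at most a further fraction $2s\le2s/\varphi$. □

**Corollary 4.1.** *The knapsack MBA problem on $(r,s)$-instances has a deterministic $(1-60\sqrt{rs})$-approximation algorithm whose running time is polynomial in the input size and $1/(rs)$.*

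*Proof.* Choose $\varphi$ between $0.99$ and $1$ times $\sqrt{\min\{r/s,s/r\}}$. If $r\le s$, solve $\mathrm{LP}_M$ within a factor $1-rs$ and run Algorithm 1. Otherwise, do the same with $\mathrm{LP}_N$ and Algorithm 2. The loss is at most $(6/0.99+36+1)\sqrt{rs}$ in the first case and $(28+30/0.99+1)\sqrt{rs}$ in the second. □

The proofs use lengths only through the sizes $a_{je}$. The corollary therefore remains true when the length of an agent depends on the item.

## 5. Integrality Gaps

The *loss* of a relaxation is the supremum of $1-\mathrm{OPT}/\mathrm{LP}$ over $(r,s)$-instances, where LP is its optimal value.

**Theorem 5.1.** *For all $r,s\in(0,1]$, the losses are as follows, with absolute constants.*

| Relaxation | Loss |
|---|---|
| Natural LP and time-indexed LP | $\Theta(r+s)$ |
| $\mathrm{LP}_M$ | $\Theta(r+\sqrt{rs})$ |
| $\mathrm{LP}_N$ | $\Theta(s+\sqrt{rs})$ |

*Proof.* Lemmas 4.1 and 4.2 round the natural LP with loss at most $2r+2s$, and the time-indexed LP is at least as tight. The other two upper bounds follow from Theorem 4.1 with $\varphi$ close to $\min\{1,\sqrt{r/s}\}$, and from Theorem 4.2 with $\varphi$ close to $\min\{1,\sqrt{s/r}\}$.

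For the lower bounds we use three examples, with $K$, $k$, private items and fillers as in Section 3.

First, let $\mathcal A$ be the three edges of a triangle, so that $\operatorname{disc}(\mathcal A)=1/3$. Lemma 3.2 gives loss at least $\sqrt{rs}/528$ for $\mathrm{LP}_M$ if $r<s$, and for $\mathrm{LP}_N$ if $s\le r$.

Second, take $2k$ agents of length 1 and budget $K+1/2$. Each bids 1 for $K$ private items and for one common item of capacity $k$. Then $\mathrm{OPT}=2kK+k/2$. Giving the common item to either half of the agents with probability $1/2$ has value $2kK+k$ in the natural LP, the time-indexed LP and $\mathrm{LP}_M$. Their loss is thus at least $1/(4K+2)\ge r/10$.

Third, take one item of capacity $2k$, with $k$ fillers of length 2 and one filler of length 1, all bidding 1. Then $\mathrm{OPT}=k$. Average the schedule that contains all long agents with one that contains $k-1$ long agents and the short agent twice. This is a time-indexed solution of value $k+1/2$, and its marginals give the same value in the natural LP and $\mathrm{LP}_N$. Their loss is thus at least $1/(2k+1)\ge s/5$.

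For each relaxation, the largest applicable bound has the order stated in the table. □

## 6. Conclusion

Unless P = NP, the smallest loss attainable in polynomial time by feasible allocations for the knapsack MBA problem is $\Theta(\sqrt{rs})$. The two relaxations of [8] can certify this order only when $r$ and $s$ are comparable. A configuration LP on the side with the larger sizes certifies it for all $r$ and $s$.

The constants in our upper and lower bounds are far apart. It remains open to find the leading constant as $rs\to0$, and to determine the exact integrality gaps of the configuration LPs at $r=s=1$.
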